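# On semi-infinite elliptic control problems with a sign constraint up to the boundary: sharp finite element rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error of linear finite elements for linear-quadratic control of the Poisson equation with finitely many controls, when the state must be nonnegative up to the Dirichlet boundary. The domain is a convex polygon with angles $\omega_j$, other than an equilateral triangle. Put $\nu=\min_j|\pi/\omega_j-2|$, and let $\varepsilon(h)=h^\nu$ if $\nu>0$ and $\varepsilon(h)=1/|\log h|$ if $\nu=0$. We assume sources with Hölder exponent above $\nu$, a weighted Slater condition, and quasi-uniform meshes satisfying a sign condition and a connectivity condition. Then the optimal values converge with order $\varepsilon(h)$ and the controls with order $\sqrt{\varepsilon(h)}$. On every such polygon, examples with smooth sources show that neither order can be improved within this class of meshes. On the unit square, a problem with two controls and polynomial data has the control error $\pi/(2|\log h|+O(1))$ on all these meshes.

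**Keywords:** elliptic optimal control, state constraints, semi-infinite optimization, finite elements, lower error bounds, corner singularities

**AMS Subject Classification:** 49M25, 49N10, 65N15, 65N30, 90C34

## 1. Introduction

In this paper, we study how far the error estimates for semi-infinite elliptic control problems extend towards the boundary of the domain. Merino, Neitzel and Tröltzsch [1] consider finitely many controls, homogeneous Dirichlet conditions on a convex polygon $\Omega$, and the constraint $y\le b$ on a compact set $K\subset\Omega$. Under a Slater condition they obtain the order $h\sqrt{|\log h|}$ for the controls. They improve it to $h^2|\log h|$ if, among other hypotheses, there are as many strongly active constraints as controls.

For $b>0$ the constraint is inactive near the boundary, and for $b<0$ it cannot hold there. Hence the compactness of $K$ is a real restriction only for $b=0$. This is the natural case of a state, such as a concentration, that must keep its sign throughout $\Omega$.

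We show that the order is then set by the corner for which $\pi/\omega$ is closest to $2$. Under the assumptions listed in the abstract, the optimal values converge with order $\varepsilon(h)$ and the controls with order $\sqrt{\varepsilon(h)}$. The first order is attained. The second cannot be replaced by any function that is $o(\sqrt{\varepsilon(h)})$. For instance:

| Domain | Optimal values | Controls |
|---|---|---|
| regular hexagon | $h^{1/2}$ | $h^{1/4}$ |
| regular pentagon | $h^{1/3}$ | $h^{1/6}$ |
| any convex polygon with a right angle | $\lvert\log h\rvert^{-1}$ | $\lvert\log h\rvert^{-1/2}$ |

If the deciding corner is acute or right, the lower bounds hold on every mesh family in our class. If it is obtuse, we prove them for families that are uniform near that corner, and such families exist on every polygon. Our upper bounds are uniform over connected sets $K$ containing a fixed point. We therefore also obtain, for the Laplacian, $b=0$ and these meshes, the best version of [1, Theorem 3.8] with constants independent of $K$.

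Let us relate this to earlier work. Examples with an order lower than $h^2|\log h|$ are discussed in [1, 2], and adaptive methods in [3]. For control functions, estimates of first order up to logarithms or arbitrarily small losses are given in [4, 5]. A first order estimate and a matching example are stated in [6]. These works use a Slater condition in the space of continuous functions, which fails when the bound equals the boundary value.

In semi-infinite programming, Still [7] showed that the rate depends on how the grid covers the boundary of the index set. Square roots in stability estimates are classical, cf. [8]. Our mechanism is related to Still's observation. We divide the constraint by the torsion function, after which every corner carries a constraint of its own. The quotients approach their corner values so slowly that the nodes miss this constraint by $\varepsilon(h)$.

For the continuous equation, the threshold role of the right angle in such comparisons is known, see Sweers [9] and Allen and Shahgholian [10]. On the discrete side, Schatz and Wahlbin [11] give local maximum norm estimates near corners, and Leykekhman and Pruitt [12] study positivity and Harnack inequalities in smooth domains. We need an estimate for the quotient of two discrete solutions that holds at every interior node, including those next to a corner. We derive it from the stability theorem of Rannacher and Scott [13], the discrete maximum principle [14], and a dyadic decomposition of the kind used in [11]. We are not aware of earlier convergence rates for the control problem considered here.

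Section 2 contains the setting and the behavior of the states at the corners. The upper bounds are proven in Section 3 and the lower bounds in Section 4. Section 5 treats an explicit example on the square, including elements of higher degree.

## 2. Problem setting and analysis

For $e\in L^2(\Omega)$, let $y_e\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta y_e=e$. Given $e_1,\dots,e_M$, we write $y_i=y_{e_i}$ and $y_u=\sum_i u_iy_i$, and consider

$$
(P)\qquad
\begin{cases}
\min\limits_{u\in U_{ad}} f(u):=\dfrac12\|y_u-y_d\|^2+\dfrac\kappa2|u|^2\\[1ex]
\text{subject to}\quad y_u(x)\ge0\quad\forall x\in K .
\end{cases}
$$

Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$, while $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. Changing the signs of the $e_i$ and of $y_d$ gives the form used in [1], with $b=0$.

**Assumption 2.1.** The domain $\Omega$ is a convex polygon with boundary $\Gamma$ and angles $\omega_j<\pi$, and it is not an equilateral triangle. Its largest angle thus exceeds $\pi/3$, so that
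$$\nu:=\min_j|\pi/\omega_j-2|<1 .$$
We assume $e_i\in C^{0,\beta}(\bar\Omega)$ with $\nu<\beta<1$, $y_d\in L^2(\Omega)$ and $\kappa>0$. The set $U_{ad}\subset\mathbb R^M$ is closed and convex. The set $K\subseteq\Omega$ is connected and contains a fixed point $x_0\in\Omega$. The choice $K=\Omega$ is allowed.

Let $\Phi\in H_0^1(\Omega)$ be the torsion function, that is, $-\Delta\Phi=1$.

**Assumption 2.2.** There are $u^\gamma\in U_{ad}$ and $\gamma>0$ with $y_{u^\gamma}\ge\gamma\Phi$ in $\Omega$.

This holds, for example, if $\sum_iu_i^\gamma e_i\ge\gamma$. It implies the usual Slater condition on every compact $K\subset\Omega$. Since $f$ is strongly convex, $(P)$ has a unique solution $\bar u$.

The positive constants $c,C$ may depend on the data and on the constants of the mesh family, but not on $h$ or $K$. We write $X\asymp Y$ for $cY\le X\le CY$. We set $d(x)=\operatorname{dist}(x,\Gamma)$ and
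$$\varepsilon(t)=t^\nu\ \text{ if }\nu>0,\qquad \varepsilon(t)=1/|\log t|\ \text{ if }\nu=0 .$$

At a corner $v$ with angle $\omega$, we use polar coordinates $r=|x-v|$ and $\theta\in(0,\omega)$. We put $\lambda=\pi/\omega$ and
$$
\mu(r)=\begin{cases}r^{\lambda-1},&\lambda<2,\\ r|\log r|,&\lambda=2,\\ r,&\lambda>2.\end{cases}
$$
Fix $R<1/8$ so small that the discs of radius $8R$ about the corners are disjoint and meet $\Omega$ in sectors. We also require that, on $(0,8R]$, each $\mu$ increases and $t^{-\beta}\varepsilon(t)$ decreases. Note that $\mu(t)/t$ is nonincreasing. Let $\varrho(x)$ be the minimum of $R$ and the distance from $x$ to the nearest corner.

Define $S=r^\lambda\sin\lambda\theta$ and
$$
q=\begin{cases}
\dfrac{r^2\sin\theta\,\sin(\omega-\theta)}{2\cos\omega},&\lambda\neq2,\\[2ex]
\dfrac{r^2}{\pi}\big(|\log r|\sin2\theta-\theta\cos2\theta\big)-\dfrac{r^2}{2}\sin^2\theta,&\lambda=2.
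\end{cases}
$$
Both functions vanish on the two sides through $v$, and $\Delta S=0$, $-\Delta q=1$. For $\lambda\ne2$, the function $q$ is a quadratic polynomial. We use the classical corner expansion in Hölder spaces [15, Section 6.4] in the following form.

**Proposition 2.3.** *Let $e\in C^{0,\beta}(\bar\Omega)$. Away from the corners, $y_e$ is of class $C^{2,\beta}$ up to $\Gamma$. At a corner $v$, let $0<\sigma\le\beta$, $2+\sigma<2\lambda$ and $2+\sigma\ne\lambda$. Then there is $k_e\in\mathbb R$ such that, for $r\le4R$,*
$$y_e=e(v)\,q+k_eS+z_e,\qquad |D^mz_e|\le Cr^{2+\sigma-m},\quad m=0,1,2. \tag{2.1}$$

**Lemma 2.4.** *Let $e\in C^{0,\beta}(\bar\Omega)$ and $Q=y_e/\Phi$. For every corner $v$ there is $\ell_v\in\mathbb R$ such that, for $r\le4R$ and $m=0,1,2$,*
$$\Phi\asymp\mu(r)\,d,\qquad |D^m\Phi|\le C\mu(r)r^{1-m},\tag{2.2}$$
$$|D^m(y_e-\ell_v\Phi)|\le C\varepsilon(r)\mu(r)r^{1-m},\qquad |Q-\ell_v|\le C\varepsilon(r).\tag{2.3}$$
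*Away from the corners, $\Phi\asymp d$. Moreover, $Q$ is bounded and*
$$|Q(x)-Q(x')|\le C\varepsilon(t)\quad\text{if }|x-x'|\le t\le R.\tag{2.4}$$

**Proof.** Hopf's lemma gives $\Phi\asymp d$ away from the corners. Near $v$ we have $S\asymp r^{\lambda-1}d$. We also have $|z_e|\le Cr^{1+\sigma}d$, because $z_e$ vanishes on the sides.

If $\lambda\ge2$, choose $\sigma>\nu$. Then $q\asymp\mu(r)d$ for small $r$, and $q$ dominates the other terms in the expansion of $\Phi$. With $\ell_v=e(v)$, the function $w=y_e-\ell_v\Phi$ contains no multiple of $q$. Hence $|D^mw|\le C(r^\lambda+r^{2+\sigma})r^{-m}$.

If $\lambda<2$, Hopf's lemma gives $\Phi\ge cS$ on the arc $r=4R$, and the maximum principle extends this to the sector. So the coefficient $k_1$ of $S$ in $\Phi$ is positive, and this term dominates. With $\ell_v=k_e/k_1$, the function $w=y_e-\ell_v\Phi$ satisfies $|D^mw|\le Cr^{2-m}$.

In both cases, (2.2) and the first estimate in (2.3) follow. Integrating $\nabla w$ from the nearest boundary point gives the second estimate, and the boundedness of $Q$ follows.

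Let $n$ be the inner normal at the boundary point nearest to $x$. On the segment joining these two points, $r\asymp r(x)$. For $g\in\{w,\Phi\}$, Taylor expansion along the segment gives
$$\nabla g(x)=g(x)\,n/d(x)+O\big(d(x)\sup|D^2g|\big).$$
The leading terms cancel in $\nabla Q=(\Phi\nabla w-w\nabla\Phi)/\Phi^2$. The same argument applies to $w=y_e$ away from the corners. Thus $|\nabla Q|\le C\varepsilon(\varrho)/\varrho$ in $\Omega$.

This proves (2.4) if the segment from $x$ to $x'$ keeps distance at least $t$ from the corners. Otherwise (2.4) follows from (2.3). □

## 3. Finite element discretization and upper bounds

### 3.1. The meshes and the discrete problem

Let $\{\mathcal T^h\}$ be a family of conforming triangulations of $\Omega$ with maximal diameters $h\to0$. Let $\mathcal N^h$ be the set of interior nodes, and let $Y^h\subset H_0^1(\Omega)$ be the span of their hat functions $\phi_p$. We write $a(g,w)=(\nabla g,\nabla w)$ and $a_{pp'}=a(\phi_p,\phi_{p'})$.

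**Assumption 3.1.**

1. The family is shape regular and quasi-uniform.
2. We have $a_{pp'}\le0$ for all distinct $p,p'\in\mathcal N^h$.
3. There are $a_*,R_*>0$, independent of $h$, with the following property. Every $p\in\mathcal N^h$ is joined to a node at distance at least $R_*$ from all corners by a path in $\mathcal N^h$ whose consecutive nodes satisfy $a_{p'p''}\le-a_*$.

Condition 1 is the assumption of [1]. It implies $d\ge ch$ on $\mathcal N^h$. Condition 2 holds for Delaunay meshes, and condition 3 excludes nodes near a corner that are decoupled from the rest. The standard mesh of the square satisfies all three. Unless stated otherwise, Assumption 3.1 is in force from now on and $h$ is sufficiently small.

We call the family *uniform near $v$* if, in a fixed neighborhood of $v$, each mesh is part of a triangulation of the plane by three families of equidistant parallel lines.

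**Lemma 3.2.** *Every convex polygon has a mesh family that satisfies Assumption 3.1 and is uniform near all corners.*

**Proof.** Let $\delta>0$ be small. At each corner $v$, with unit side directions $\xi_1,\xi_2$, take the points $v+\delta(n_1\xi_1+n_2\xi_2)$, $n_1,n_2\in\mathbb N_0$, with $r\le R$. Add points outside these sectors to obtain a $c\delta$-separated set that is $C\delta$-dense in $\bar\Omega$ and in each side. Do this so that every point has distance at least $c\delta$ from the line of each side that does not contain it. Take a Delaunay triangulation.

Consider a triangle with circumcenter $o$ and circumradius $\rho$. Its open circumdisc contains no node. So $\rho\le C\delta$ if $o\in\bar\Omega$.

Otherwise, let $o'$ be the projection of $o$ onto $\bar\Omega$. It is not a corner, since that node would lie in the open circumdisc. A node close to $o'$ on the same side gives $\rho^2\le|o-o'|^2+C\delta^2$. A vertex of the triangle off that side gives $\rho\ge|o-o'|+c\delta$. Together these again imply $\rho\le C\delta$. Hence conditions 1 and 2 hold, with $h\asymp\delta$.

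For $r\le R/2$, the triangles are the halves of the lattice rhombi, cut along the shorter diagonal. For $\omega=\pi/2$ we choose parallel diagonals. The sides of the rhombi are opposite to fixed acute angles, which gives condition 3. □

For $g\in H_0^1(\Omega)$, let $g^h\in Y^h$ be the Ritz projection, defined by $a(g^h-g,\phi_p)=0$ for all $p\in\mathcal N^h$. Let $i_h$ be the nodal interpolation operator and put $[g]_h=\|\nabla(g-i_hg)\|_\infty$. On each triangle $T$,
$$\|\nabla(g-i_hg)\|_{L^\infty(T)}\le C\min\{\|\nabla g\|_{L^\infty(T)},\,h\|D^2g\|_{L^\infty(T)}\}.\tag{3.1}$$

**Proposition 3.3.** *If $g$ is Lipschitz continuous and vanishes on $\Gamma$, then*
$$\|\nabla g^h\|_\infty\le C\|\nabla g\|_\infty,\qquad |g^h-g|\le C[g]_h\,d\quad\text{in }\Omega.\tag{3.2}$$
*If $g\in H^2(\Omega)\cap H_0^1(\Omega)$, then*
$$\|g^h-g\|+h\|g^h-g\|_\infty\le Ch^2\|g\|_{H^2(\Omega)}.\tag{3.3}$$

**Proof.** The first estimate is the theorem of Rannacher and Scott [13] for convex polygons and quasi-uniform meshes. For the second, apply it to $g-i_hg$ and integrate from $\Gamma$. Estimate (3.3) is standard [16]. □

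The discrete problem is
$$
(P^h)\qquad
\begin{cases}
\min\limits_{u\in U_{ad}} f^h(u):=\dfrac12\|y_u^h-y_d\|^2+\dfrac\kappa2|u|^2\\[1ex]
\text{subject to}\quad y_u^h(x)\ge0\quad\forall x\in K .
\end{cases}
$$
For $K=\Omega$, it suffices to impose the constraint on $\mathcal N^h$. By (3.3), on bounded sets of controls,
$$|f^h-f|+|\nabla f^h-\nabla f|\le Ch^2.\tag{3.4}$$

### 3.2. Quotients of discrete states

We start with the discrete maximum principle and two consequences.

**Lemma 3.4.**

*(a) Let $\mathcal S\subset\mathcal N^h$ and $g\in Y^h$. Suppose that $a(g,\phi_p)\ge0$ for $p\in\mathcal S$, and that $g\ge0$ at all nodes outside $\mathcal S$ that are adjacent to $\mathcal S$. Then $g\ge0$ on $\mathcal S$.*

*(b) Let $\Psi\in Y^h$ satisfy $a(\Psi,\phi_p)\ge0$ for all $p\in\mathcal N^h$. Let $g$ be Lipschitz continuous and vanish on $\Gamma$. Suppose that $[g]_h\,d(p)\le\Psi(p)$ whenever $a(g-i_hg,\phi_p)\ne0$. Then $|g^h-g|\le C\Psi$ on $\mathcal N^h$.*

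*(c) Fix $L\ge1$ and a corner $v$. For each $p\in\mathcal N^h$ with $r(p)<Lh$, there is $p^*\in\mathcal N^h$ with $Lh\le r(p^*)\le(L+1)h$ and the following property. If $g\in Y^h$ is nonnegative and $a(g,\phi_{p'})\ge0$ whenever $r(p')\le(L+1)h$, then $g(p)\asymp g(p^*)$, with constants depending on $L$.*

**Proof.** (a) Put $g^-=\sum_{p\in\mathcal S}\min\{g(p),0\}\phi_p$. Then $a(g,g^-)\le0$, and condition 2 gives $a(g-g^-,g^-)\ge0$. Hence $a(g^-,g^-)\le0$.

(b) Put $E=g^h-i_hg$, and let $\mathcal S$ be the set of nodes with $a(E,\phi_p)=0$. At all other nodes, $|E|\le C\Psi$ by (3.2). Apply (a) to $C\Psi\pm E$.

(c) Take a path without repetitions from condition 3, and stop at its first node $p^*$ with $r\ge Lh$. By quasi-uniformity, its length is bounded in terms of $L$. For consecutive nodes $p',p''$, taken in either order, the hypotheses give $a_{p'p'}g(p')\ge a_*g(p'')$. Since $a_{p'p'}\le C$, the claim follows. □

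Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. At a given corner, put $\chi_t=\chi(r/t)$.

**Lemma 3.5.** *We have $\Phi^h\ge c\,\Phi$ on $\mathcal N^h$.*

**Proof.** Lemma 3.4(a) gives $\Phi^h\ge0$. Since $\Phi\in C^1(\bar\Omega)$, we have $[\Phi]_h\to0$. So (3.2) gives $\Phi^h\ge\Phi/2$ where $\varrho=R$.

At a corner $v$, estimates (2.2) and (3.1) give $[\chi_R\Phi]_h\le C\mu(h)$. Here we use first derivatives on triangles within distance $h$ of $v$, and second derivatives on the others. Thus
$$|(\chi_R\Phi)^h-\chi_R\Phi|\le C\mu(h)\,d.\tag{3.5}$$
The function $\Delta(\chi_R\Phi)$ is bounded, so $(\chi_R\Phi)^h\le C\Phi^h$ by Lemma 3.4(a). For a large fixed $L$ and $Lh\le r\le R$, we conclude that
$$C\Phi^h\ge\Phi-C\mu(h)d\ge\Phi/2 .$$
Finally, if $r(p)<Lh$, Lemma 3.4(c) gives $\Phi^h(p)\ge c\,\Phi^h(p^*)\ge ch\mu(h)\ge c\,\Phi(p)$. □

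The next lemma limits how far an error created near a corner can spread.

**Lemma 3.6.** *Let $v$ be a corner and $t_0\ge h$. Let $E\in Y^h$ satisfy $|E|\le d$ on $\mathcal N^h$, and $a(E,\phi_p)=0$ whenever $r(p)>t_0$. Then $|E|\le C(t_0/r)\,d$ on $\mathcal N^h$.*

**Proof.** Let $H(t)$ be the maximum of $|E|/d$ over the interior nodes with $r\ge t/2$, and let $H(t)=0$ if there are none. The function $H$ is nonincreasing and at most $1$.

For $\max\{t_0,Lh\}\le t\le R$, with a large fixed $L$, consider
$$B=(\chi_R-\chi_{t/4})\,t^{\lambda+1}r^{-\lambda}\sin\lambda\theta .$$
This function vanishes on $\Gamma$ and has the following properties:

- $B\ge cd$ for $t/2\le r\le t$, and $B\le C(t/r)^2d$ for $r\ge t$.
- $|\Delta B|\le Ct^2$ for $r\ge t/2$, since $r^{-\lambda}\sin\lambda\theta$ is harmonic.
- $\|D^2B\|_\infty\le C/t$, so that $|B^h-B|\le C(h/t)d$ by (3.2).

Put $\tilde B=B^h+C_0t^2\Phi^h$ with $C_0$ large. Then $a(\tilde B,\phi_p)\ge0$ for $r(p)>t$. Since $L$ is large, we also have $\tilde B\ge cd$ for $t/2\le r\le t$. Apply Lemma 3.4(a) on the nodes with $r>t$, and use $\Phi^h\le Cd$ from (3.2). At these nodes we obtain
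$$|E|\le CH(t)\tilde B\le CH(t)\big((t/r)^2+h/t\big)\,d .$$
Hence, for every $\Lambda>2$ and with $C_1$ independent of $\Lambda$,
$$H(\Lambda t)\le C_1(\Lambda^{-2}+h/t)H(t).$$

Fix $\Lambda>2$ with $\Lambda\ge2C_1$ and $\Lambda^2\ge L$. Then $H(\Lambda t)\le H(t)/\Lambda$ whenever $\Lambda^2t_0\le t\le R$. Iteration and monotonicity give $H(t)\le Ct_0/t$ for all $t\le2\operatorname{diam}\Omega$. Take $t=2r(p)$. □

We now decompose a function $w$ dyadically. Let $t$ run through $R,R/2,\dots,t_*$, where $h\le t_*<2h$. The *pieces* of $w$ at the corner $v$ are
$$w_{v,t}=(\chi_t-\chi_{t/2})w\quad(t>t_*),\qquad w_{v,t_*}=\chi_{t_*}w .$$
They add up to $\chi_Rw$. The *remainder* $w-\sum_{v,t}w_{v,t}$ vanishes within distance $R$ of the corners. For a piece $g=w_{v,t}$ and $p\in\mathcal N^h$,
$$a(g-i_hg,\phi_p)\ne0\quad\text{implies}\quad ct\le r(p)\le3t,\tag{3.6}$$
because such a node lies within distance $h$ of the support of $g$ and satisfies $r(p)\ge ch$.

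**Lemma 3.7.** *Let $w$ vanish on $\Gamma$ and be of class $C^2$ up to $\Gamma$ away from the corners.*

*(a) If $|D^mw|\le\delta\mu(r)r^{1-m}$ for $r\le2t$ and $m=0,1,2$, then*
$$|w_{v,t}^h-w_{v,t}|\le C\delta\,\frac{h}{\max\{t,r\}}\,\Phi^h\quad\text{on }\mathcal N^h .$$

*(b) If $w$ vanishes within distance $R$ of the corners, then $|w^h-w|\le Ch\|D^2w\|_\infty\Phi^h$ on $\mathcal N^h$.*

**Proof.** (a) Put $g=w_{v,t}$ and $E=g^h-i_hg$. By (3.1), $[g]_h\le C\delta\mu(t)h/t$. By (2.2) and Lemma 3.5,
$$\mu(t)\,d\le C\Phi^h\quad\text{at the nodes with }ct\le r\le4R.\tag{3.7}$$
Hence (3.6) and Lemma 3.4(b) give $|E|\le C\delta(h/t)\Phi^h$. This is the claim for $r\le t$.

Next, (3.2) and Lemma 3.6 with $t_0=3t$ give $|E|\le C\delta(h/r)\mu(t)d$ on $\mathcal N^h$. By (3.7), the claim follows for $t\le r\le4R$. Lemma 3.4(a), applied to $C\delta h\Phi^h\pm E$ on the nodes with $r>4R$, gives it at the remaining nodes.

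(b) We have $d\le C\Phi^h$ at the nodes with $\varrho\ge R/2$. So the claim follows from (3.1) and Lemma 3.4(b). □

**Proposition 3.8.** *Let $e\in C^{0,\beta}(\bar\Omega)$. Then, on $\mathcal N^h$,*
$$\left|\frac{y_e^h}{\Phi^h}-\frac{y_e}{\Phi}\right|\le C\Big(\frac h\varrho\Big)^{\beta}\varepsilon(\varrho)\le C\varepsilon(h).\tag{3.8}$$

**Proof.** Fix $p\in\mathcal N^h$, and put $Q=y_e/\Phi$ and $w=y_e-Q(p)\Phi$. Since $w(p)=0$, the left side of (3.8) at $p$ equals $|w^h(p)-w(p)|/\Phi^h(p)$.

For a corner $v$, let $r_v=\min\{R,|p-v|\}$ and $\bar t=\max\{t,r_v\}$. We write
$$w=(y_e-\ell_v\Phi)+(\ell_v-Q(p))\Phi,\qquad |\ell_v-Q(p)|\le C\varepsilon(r_v).$$
By Lemma 2.4, we may apply Lemma 3.7(a) with $\delta=C\varepsilon(\bar t)$. So the piece $w_{v,t}$ contributes at most
$$C\,\frac{h}{\bar t}\,\varepsilon(\bar t)\le C\Big(\frac ht\Big)^{1-\beta}\Big(\frac{h}{\varrho(p)}\Big)^\beta\varepsilon(\varrho(p)).$$
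Here we used $\bar t\ge t$, $\bar t\ge\varrho(p)$ and the monotonicity of $t^{-\beta}\varepsilon(t)$.

The sum of $(h/t)^{1-\beta}$ over the dyadic scales is bounded. The remainder contributes at most $Ch$ by Lemma 3.7(b). This proves the first inequality. The second follows from the same monotonicity and $\varrho(p)\ge ch$. □

### 3.3. Error estimates for values and controls

Put $\mathbf Q=(y_i/\Phi)_{i=1}^M$ and, where $\Phi^h>0$, $\mathbf Q^h=(y_i^h/\Phi^h)_{i=1}^M$. Where $\Phi^h=0$, all functions of $Y^h$ vanish. The state constraints of $(P)$ and $(P^h)$ therefore say that $\langle u,\xi\rangle\ge0$ for all $\xi$ in
$$\mathcal Q=\mathbf Q(K)\qquad\text{and}\qquad\mathcal Q^h=\mathbf Q^h(K\cap\{\Phi^h>0\}),$$
respectively.

**Lemma 3.9.** *The Hausdorff distance between $\mathcal Q$ and $\mathcal Q^h$ is at most $C\varepsilon(h)$.*

**Proof.** If $\Phi^h(x)>0$, then $\mathbf Q^h(x)$ is a convex combination of the values of $\mathbf Q^h$ at the interior vertices of a triangle containing $x$. By (3.8) and (2.4), $|\mathbf Q^h(x)-\mathbf Q(x)|\le C\varepsilon(h)$.

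Now let $x\in K$ and $\Phi^h(x)=0$. Then $x$ lies in an edge or a triangle whose vertices all belong to $\Gamma$, but not all to the same side. Hence $|x-v|\le L_0h$ for some corner $v$, where $L_0$ depends only on $\Omega$.

Since $K$ is connected and contains $x_0$, it contains a point $x'$ with $|x'-v|=2L_0h$. There $\Phi^h(x')>0$, and (2.4) together with the first part gives $|\mathbf Q^h(x')-\mathbf Q(x)|\le C\varepsilon(h)$. □

The last step is the usual argument with a Slater point, as in [1, Section 3.2].

**Theorem 3.10.** *Under Assumptions 2.1, 2.2 and 3.1, there are $C,h_0>0$, independent of $K$, such that for $h\le h_0$ Problem $(P^h)$ has a unique solution $\bar u^h$, and*
$$|f(\bar u)-f^h(\bar u^h)|\le C\varepsilon(h),\qquad |\bar u-\bar u^h|\le C\sqrt{\varepsilon(h)} .$$

**Proof.** By Lemma 3.9, $\langle u^\gamma,\xi\rangle\ge\gamma/2$ on $\mathcal Q\cup\mathcal Q^h$. So $\bar u^h$ exists and is unique. Comparison with $u^\gamma$ gives $|\bar u|+|\bar u^h|\le C$.

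The same lemma now gives $\langle\bar u,\xi\rangle\ge-C_0\varepsilon(h)$ on $\mathcal Q^h$ and $\langle\bar u^h,\xi\rangle\ge-C_0\varepsilon(h)$ on $\mathcal Q$. Put $s=2C_0\varepsilon(h)/\gamma$. Then $u'=\bar u+s(u^\gamma-\bar u)$ is feasible for $(P^h)$, and $u''=\bar u^h+s(u^\gamma-\bar u^h)$ is feasible for $(P)$. Strong convexity and (3.4) yield
$$
f(\bar u)+\frac\kappa2|u''-\bar u|^2\le f(u'')\le f^h(\bar u^h)+C\varepsilon(h)\le f^h(u')+C\varepsilon(h)\le f(\bar u)+C\varepsilon(h).
$$
Both estimates follow, since $|u''-\bar u^h|\le C\varepsilon(h)$. □

## 4. Lower bounds

In this section, $\Omega$ is any polygon allowed by Assumption 2.1, and $\kappa>0$ is arbitrary. We take $K=\Omega$, except in Corollary 4.5. We fix a corner $v$ with $|\lambda-2|=\nu$.

**Assumption 4.1.** The angle at $v$ is at most $\pi/2$, or the mesh family is uniform near $v$.

By Lemma 3.2, Assumptions 3.1 and 4.1 can be met together on every such polygon.

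### 4.1. A state that degenerates at one corner

Define
$$\psi=\chi_R\psi_0+(1-\chi_R)\Phi,\qquad \psi_0=\begin{cases}S,&\lambda\ge2,\\-q,&\lambda<2.\end{cases}$$
The function $\Delta\psi$ is constant near each corner and belongs to $C^\infty(\bar\Omega)$. By (2.2),
$$\psi/\Phi\asymp\varepsilon(\min\{r,R\})\quad\text{in }\Omega.\tag{4.1}$$
In particular, $\inf_\Omega\psi/\Phi=0$. The discrete counterpart of this infimum is
$$\tau_h:=\min_{p\in\mathcal N^h}\psi^h(p)/\Phi^h(p).\tag{4.2}$$

**Lemma 4.2.** *Under Assumptions 3.1 and 4.1, $\tau_h\asymp\varepsilon(h)$.*

**Proof.** There is an interior node with $r\le Ch$. So (3.8) and (4.1) give $\tau_h\le C\varepsilon(h)$. For a large fixed $L$, they also give
$$\psi^h/\Phi^h\ge\psi/(2\Phi)\ge c\,\varepsilon(h)\quad\text{at the interior nodes with }r\ge Lh .$$
Here we use the first bound in (3.8) for $r\le R$ and the second for $r>R$. It remains to treat a node $p$ with $r(p)<Lh$.

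*Case $\lambda\ge2$.* The function $\psi$ is harmonic for $r<R$. Hence Lemma 3.4(a) gives $\psi^h\ge0$ also at the nodes with $r<Lh$. Applying Lemma 3.4(c) to $\psi^h$ and to $\Phi^h$, we obtain
$$\psi^h(p)/\Phi^h(p)\asymp\psi^h(p^*)/\Phi^h(p^*)\ge c\,\varepsilon(h).$$

*Case $\lambda<2$.* We use a familiar cancellation on uniform meshes, cf. [17]. On a uniform triangulation of the plane, $q-i_hq$ is periodic, because a translation changes $q$ by an affine function. So $a(q-i_hq,\phi_{p'})$ equals the integral of $\nabla(q-i_hq)\cdot\nabla\sum_{p''}\phi_{p''}$ over one period cell, which is zero.

For the smooth function $g=\chi_Rq$, the quantity $a(g-i_hg,\phi_{p'})$ thus vanishes in a fixed neighborhood of every corner. Lemmas 3.4(b) and 3.5 give
$$|g^h(p)-g(p)|\le Ch\,\Phi^h(p).$$

The function $\tilde\Phi=(1-\chi_R)\Phi$ vanishes at $p$. It is the sum of the remainder of $\Phi$ and of $O(|\log h|)$ pieces of $\Phi$ at the other corners. So Lemma 3.7 gives
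$$|\tilde\Phi^h(p)|\le Ch|\log h|\,\Phi^h(p).$$
Inserting this and (3.5) into $\Phi^h=(\chi_R\Phi)^h+\tilde\Phi^h$, we find $\Phi^h(p)\le C\Phi(p)$. Since $\psi=\tilde\Phi-g$, we arrive at
$$\frac{\psi^h(p)}{\Phi^h(p)}\ge c\,\frac{\psi(p)}{\Phi(p)}-Ch|\log h|\ge ch^\nu,$$
where the last step uses $\nu<1$. □

### 4.2. Two controls

Let $y_1=\psi$, $y_2=\Phi$, $e_i=-\Delta y_i$ and $U_{ad}=[-1,1]^2$. Assumption 2.2 holds with $u^\gamma=(0,1)$. We have $\partial_if(u)=\kappa u_i+(y_u-y_d,y_i)$, and $\psi,\Phi$ are linearly independent. So the condition
$$\partial_1f(1,0)<0<\partial_2f(1,0)\tag{4.3}$$
defines a nonempty open set of desired states $y_d\in L^2(\Omega)$.

**Theorem 4.3.** *Let Assumptions 3.1 and 4.1 and condition (4.3) hold. Then $\bar u=(1,0)$ and, for small $h$, $\bar u^h=(1,-\tau_h)$. In particular,*
$$|\bar u-\bar u^h|\asymp\varepsilon(h),\qquad f(\bar u)-f^h(\bar u^h)\asymp\varepsilon(h).$$

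**Proof.** The control $(1,0)$ is feasible for $(P)$. Every feasible $u$ satisfies $u_1\le1$. Letting $x\to v$ in $y_u(x)/\Phi(x)\ge0$ shows that it also satisfies $u_2\ge0$. By (4.3) and convexity, $(1,0)$ is optimal.

The control $(1,-\tau_h)$ is feasible for $(P^h)$. Every feasible control of $(P^h)$ satisfies $u_1\le1$ and $\tau_hu_1+u_2\ge0$, and both inequalities are active at $(1,-\tau_h)$. By (3.4) and (4.3), $\nabla f^h(1,-\tau_h)$ is a positive combination of $(-1,0)$ and $(\tau_h,1)$ for small $h$. Hence this control is optimal.

Finally, $f(\bar u)-f^h(\bar u^h)=\tau_h\,\partial_2f(\bar u)+O(\tau_h^2+h^2)$, and Lemma 4.2 applies. □

Here $\bar u$ is a vertex of the feasible set, with two strongly active constraints for two controls. This is the analogue of the counting condition [1, Assumption 3.22], under which interior constraints lead to the order $h^2|\log h|$.

### 4.3. Four controls

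We now couple the corner to an interior constraint, in order to show that the square root in Theorem 3.10 is necessary.

**Theorem 4.4.** *Let Assumptions 3.1 and 4.1 hold. For each of the following statements, there is a problem $(P)$ with that property which satisfies Assumptions 2.1 and 2.2, with $K=\Omega$, $U_{ad}=[-1,1]^4$ and $e_i\in C^\infty(\bar\Omega)$.*

*(a) For all small $h$,*
$$|\bar u-\bar u^h|\ge c\sqrt{\varepsilon(h)}\;|\log\varepsilon(h)|^{-3}.$$

*(b) For a prescribed positive function $\alpha(h)=o(\sqrt{\varepsilon(h)})$,*
$$\limsup_{h\to0}\,|\bar u-\bar u^h|/\alpha(h)=\infty .$$

**Proof.** *Construction.* We choose three functions:

- $\zeta\in C_c^\infty(\Omega)$ has values in $[0,1]$, equals $1$ on a closed disc $D$, and is supported at distance more than $2R$ from the corners.
- $\eta\in C^\infty(\bar\Omega)$ has values in $[0,1]$, and $\eta(D)=[0,1]$.
- $F\in C^\infty[0,1]$ is nondecreasing, with $F(0)=0$ and $F>0$ on $(0,1]$. It will be specified later.

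Define $y_1,\dots,y_4$, and then $e_i=-\Delta y_i$, by
$$y_u=(1-\zeta)(u_1\psi+u_2\Phi)+\zeta\,\Phi\,G_u(\eta),\qquad G_u(t)=tu_2+u_3+F(t)u_4 .$$
Assumption 2.2 holds with $u^\gamma=(0,1,1,0)$.

The $y_i$ are linearly independent, as one sees by looking first near $v$ and then on $D$. So we can choose $y_d$ in their span such that
$$\nabla f(\bar u)=(-1,1,1,0)\quad\text{at}\quad\bar u=(1,0,0,0).$$
This control is feasible. Every feasible $u$ satisfies $u_1\le1$, $u_2\ge0$ and $u_3=G_u(0)\ge0$. Hence $\bar u$ solves $(P)$.

*The discrete constraint.* We have $\psi=\Phi$ on the support of $\zeta$, and therefore
$$y_u=u_1\psi+u_2\Phi+\zeta\Phi\,\big(G_u(\eta)-u_1-u_2\big).$$
Lemma 3.7(b) applies to the last term. By (3.3), both $\psi^h$ and $\Phi^h$ equal $\Phi+O(h)$ on the support of $\zeta$. Uniformly on $\mathcal N^h$ and for $u\in U_{ad}$, it follows that
$$\frac{y_u^h}{\Phi^h}=(1-\zeta)\Big(u_1\frac{\psi^h}{\Phi^h}+u_2\Big)+\zeta\,G_u(\eta)+O(h).\tag{4.4}$$

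Write $\tau=\tau_h$. Since $\tau\to0$, the minimum in (4.2) is attained outside the support of $\zeta$. Also, every point of $D$ is within distance $h$ of an interior node. So there is $C_0$ such that every feasible control of $(P^h)$ satisfies
$$u_2\ge-\tau-C_0h,\qquad G_u\ge-C_0h\ \text{ on }[0,1].\tag{4.5}$$
Conversely, for $C_0$ large enough, (4.4) shows that $u\in U_{ad}$ is feasible if $u_1=1$, $u_2\ge-\tau+C_0h$ and $G_u\ge C_0h$ on $[0,1]$.

*A lower bound for the fourth component.* Let $0<s<t\le1$ and $F(s)\ge\tau$, and put
$$\hat u=\big(1,\ -\tau+C_0h,\ s\tau+C_0h,\ \tau/F(s)\big).$$
For $t'\in[0,1]$ we have $s-t'+F(t')/F(s)\ge0$, as is seen separately for $t'\le s$ and $t'\ge s$. Hence $\hat u$ is feasible for $(P^h)$. Optimality of $\bar u^h$ and (3.4) give
$$f(\bar u^h)\le f(\hat u)+Ch^2\le f(\bar u)-(1-s)\tau+C\big(\tau^2/F(s)^2+h\big).$$
On the other hand, convexity and (4.5) give
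$$f(\bar u^h)\ge f(\bar u)+\bar u_2^h+\bar u_3^h\ge f(\bar u)-(1-t)\tau-F(t)\bar u_4^h-2C_0h .$$
Together, with $C_2$ independent of $s$, $t$ and $h$,
$$F(t)\,\bar u_4^h\ge(t-s)\tau-C_2\big(\tau^2/F(s)^2+h\big).\tag{4.6}$$

*Proof of (a).* Take $F(t)=\exp(-1/t)$ and put $\Lambda=|\log\tau|$. For small $h$, define $s<t$ by $F(s)=\sqrt{C_2\tau}\,\Lambda$ and $F(t)=2F(s)$. Then $s\ge2/\Lambda$, and so $t-s=st\log2\ge2/\Lambda^2$.

By Lemma 4.2 and $\nu<1$, we have $h=o(\tau/\Lambda^2)$. The right side of (4.6) is therefore at least $\tau/(2\Lambda^2)$. This gives $\bar u_4^h\ge c\sqrt\tau\,\Lambda^{-3}$, and Lemma 4.2 completes the proof of (a).

*Proof of (b).* Note that $\tau_h$ does not depend on $F$. Put $s_n=4^{-n}$ for $n\ge1$. By Lemma 4.2, we can choose mesh sizes $h_n\to0$ such that, with $\tau_n=\tau_{h_n}$, the numbers $F_n=\sqrt{\tau_n}/s_n$ decrease and
$$F_n\le\exp(-n^2),\qquad h_n\le s_n^2\tau_n,\qquad \alpha(h_n)\le s_n^3\sqrt{\tau_n}.$$

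Let $F=F_n$ on $[s_n,2s_n]$, $F=F_1$ on $[1/2,1]$ and $F(0)=0$. Fill the gaps with rescaled copies of a fixed smooth monotone step function. The decay of $F_n$ ensures $F\in C^\infty[0,1]$.

For $h=h_n$ and large $n$, estimate (4.6) with $s=s_n$ and $t=2s_n$ gives
$$F_n\bar u_4^h\ge s_n\tau_n-2C_2s_n^2\tau_n\ge s_n\tau_n/2 .$$
Hence $\bar u_4^h\ge s_n^2\sqrt{\tau_n}/2\ge\alpha(h_n)/(2s_n)$. □

We return to compact constraint sets. For small $\delta>0$, let $K_\delta=\{x\in\Omega:d(x)\ge\delta\}$. With $K=K_\delta$, the problems above satisfy all hypotheses of [1, Theorem 3.8], after the change of sign.

**Corollary 4.5.** *Let Assumptions 3.1 and 4.1 hold, and let $\alpha(h)=o(\sqrt{\varepsilon(h)})$ be positive. Take the data of Theorem 4.4(b) with $K=K_\delta$. Then $|\bar u-\bar u^h|\le C\sqrt{\varepsilon(h)}$ for $h\le h_0$, with $C$ and $h_0$ independent of $\delta$. The same statement with $\alpha(h)$ in place of $\sqrt{\varepsilon(h)}$ is false.*

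**Proof.** The first claim is Theorem 3.10. For the second, fix $h$ and let $\delta\to0$. The compact feasible sets of $(P)$ and $(P^h)$ decrease to those for $K=\Omega$. So the unique minimizers converge to those for $K=\Omega$. A bound independent of $\delta$ would pass to the limit and contradict Theorem 4.4(b). □

## 5. An explicit example

Let $\Omega=K=(0,1)^2$ and $U_{ad}=[-1,1]^2$. In this section, $\psi=x_1(1-x_1)x_2(1-x_2)$, and $\tau_h$ is defined by (4.2) with this function. We consider the data
$$
(E)\qquad
\begin{cases}
e_1=2x_1(1-x_1)+2x_2(1-x_2),\qquad e_2=1,\\
y_d=\psi+\Delta\big(\psi\,(57-70e_1)\big),\qquad 0<\kappa<1/45 .
\end{cases}
$$
Then $y_1=\psi$ and $y_2=\Phi$. The integrals of $\psi$, $\psi e_1$ and $\psi e_1^2$ over $\Omega$ are $1/36$, $1/45$ and $29/1575$. Green's formula gives
$$\nabla f(1,0)=(\kappa-1/45,\ 1/36),$$
so (4.3) holds. Since $\psi\asymp\varrho\,d$, the quotient $\psi/\Phi$ tends to zero at the corners. As in Theorem 4.3, $\bar u=(1,0)$. The optimal state is the polynomial $\psi$, which is positive throughout $\Omega$.

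### 5.1. Linear elements

**Theorem 5.1.** *On every mesh family satisfying Assumption 3.1, the solutions of Example $(E)$ satisfy*
$$|\bar u-\bar u^h|=\frac{\pi}{2|\log h|+O(1)}\qquad(h\to0).$$

**Proof.** Since $e_1\ge0$, we have $a(\psi^h,\phi_p)\ge0$ for all $p\in\mathcal N^h$, and hence $\psi^h\ge0$. By (3.2), $|\psi^h-\psi|\le Chd$. Together with Lemma 3.4(c), this gives $\psi^h\asymp\psi\asymp\varrho\,d$ on $\mathcal N^h$.

Put $W=\Phi-\frac2\pi|\log h|\,\psi$. Near each corner, (2.1) gives
$$W=-\frac2\pi\,\psi\log\frac rh+Z,\qquad |D^mZ|\le Cr^{2-m},\quad m=0,1,2,$$
where $Z=\Phi-\frac2\pi\psi|\log r|$ vanishes on the sides. In particular, $|Z|\le C\psi$. Therefore $W\le C\psi$ on all of $\mathcal N^h$, and $W\ge-C\psi$ at a node with $r\le Ch$.

By (3.1), the pieces of $W$ satisfy $[W_{v,t}]_h\le Ch(1+\log(t/h))$. At the nodes in (3.6) we have $d\le C\psi^h/t$. So Lemma 3.4(b), with a multiple of $\psi^h$ as $\Psi$, gives
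$$|W_{v,t}^h-W_{v,t}|\le C\,\frac ht\Big(1+\log\frac th\Big)\psi^h\quad\text{on }\mathcal N^h .$$
In the same way, the remainder contributes at most $Ch|\log h|\,\psi^h$. Summation gives $|W^h-W|\le C\psi^h$ on $\mathcal N^h$. Consequently,
$$\frac1{\tau_h}=\max_{\mathcal N^h}\frac{\Phi^h}{\psi^h}=\frac2\pi|\log h|+\max_{\mathcal N^h}\frac{W^h}{\psi^h}=\frac2\pi|\log h|+O(1).$$
The argument of Theorem 4.3 now gives $\bar u^h=(1,-\tau_h)$. □

**Remark 1.** Condition 3 of Assumption 3.1 cannot be omitted from Theorem 5.1. Suppose that a corner triangle with three boundary vertices is split at its centroid $p$. Then $p$ has no interior neighbor, and $\psi^h(p)/\Phi^h(p)=(e_1,\phi_p)/(1,\phi_p)=O(h)$. This node imposes the corner constraint almost exactly.

### 5.2. Elements of higher degree

Raising the polynomial degree does not remove the logarithmic lower bound when the constraint is imposed at the nodes.

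**Proposition 5.2.** *Discretize Example $(E)$ by Lagrange elements of any fixed degree at least two, on any shape regular and quasi-uniform mesh family. Impose the state constraint at the Lagrange nodes. Then $|\bar u-\bar u^h|\ge c/|\log h|$ for small $h$.*

**Proof.** The stability estimate $\|\nabla g^h\|_\infty\le C\|\nabla g\|_\infty$ also holds for these elements [16, Chapter 8], and so does (3.4). Interpolation and (2.2) give
$$|\psi^h-\psi|\le Ch^2d,\qquad|\Phi^h-\Phi|\le Ch|\log h|\,d .$$
At the Lagrange nodes in $\Omega$ we have $\varrho\ge ch$. Hence $\psi^h\ge c\varrho d$ and $|\Phi^h|\le C|\log h|\varrho d$ there.

So the control $(1,-c_0/|\log h|)$ is feasible for a small fixed $c_0>0$. By (3.4) and $\partial_2f(\bar u)=1/36$, we obtain $f(\bar u^h)\le f(\bar u)-c/|\log h|$. The claim follows, since $f$ is Lipschitz continuous on $U_{ad}$. □

## References

[1] P. Merino, I. Neitzel, and F. Tröltzsch, *On linear-quadratic elliptic control problems of semi-infinite type*, Appl. Anal. 90 (2011), pp. 1047–1074.

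[2] P. Merino, I. Neitzel, and F. Tröltzsch, *Error estimates for the finite element discretization of semi-infinite elliptic optimal control problems*, Discuss. Math. Differ. Incl. Control Optim. 30 (2010), pp. 221–236.

[3] P. Merino, I. Neitzel, and F. Tröltzsch, *An adaptive numerical method for semi-infinite elliptic control problems based on error estimates*, Optim. Methods Softw. 30 (2015), pp. 492–515.

[4] K. Deckelnick and M. Hinze, *Convergence of a finite element approximation to a state-constrained elliptic control problem*, SIAM J. Numer. Anal. 45 (2007), pp. 1937–1953.

[5] E. Casas, M. Mateos, and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var. 20 (2014), pp. 803–822.

[6] M. Vierling, *An optimal order error estimate for the variational discretization of optimal control problems in the presence of pointwise control and state constraints*, preprint (2010), arXiv:1003.1884.

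[7] G. Still, *Discretization in semi-infinite programming: the rate of convergence*, Math. Program. 91 (2001), pp. 53–69.

[8] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[9] G. Sweers, *Hopf's lemma and two dimensional domains with corners*, Rend. Istit. Mat. Univ. Trieste 28, Suppl. (1997), pp. 383–419.

[10] M. Allen and H. Shahgholian, *A new boundary Harnack principle (equations with right hand side)*, Arch. Ration. Mech. Anal. 234 (2019), pp. 1413–1444.

[11] A.H. Schatz and L.B. Wahlbin, *Maximum norm estimates in the finite element method on plane polygonal domains. Part 1*, Math. Comp. 32 (1978), pp. 73–109.

[12] D. Leykekhman and M. Pruitt, *On the positivity of discrete harmonic functions and the discrete Harnack inequality for piecewise linear finite elements*, Math. Comp. 86 (2017), pp. 1127–1145.

[13] R. Rannacher and R. Scott, *Some optimal error estimates for piecewise linear finite element approximations*, Math. Comp. 38 (1982), pp. 437–445.

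[14] P.G. Ciarlet and P.-A. Raviart, *Maximum principle and uniform convergence for the finite element method*, Comput. Methods Appl. Mech. Engrg. 2 (1973), pp. 17–31.

[15] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[16] S.C. Brenner and L.R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, New York, 2008.

[17] H. Blum, Q. Lin, and R. Rannacher, *Asymptotic error expansion and Richardson extrapolation for linear finite elements*, Numer. Math. 49 (1986), pp. 11–37.
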